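# Efficient estimation of latent dynamics from weak factors via the spectral decomposition of a Gram-type matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factors extracted from a large panel are commonly used in place of the true ones to fit a time series model and to forecast. When the factors are weak, they cannot be estimated consistently and the justification for this practice is lost. We determine how well their dynamics can still be learned. We consider a fixed number of factors in a panel whose dimension and length are comparable. Loadings, factors and noise are Gaussian. The noise covariance is well conditioned and known up to finitely many estimable parameters, and it may couple series and dates in a non-separable way. Above a threshold on the factor strength, and under an eigengap condition, we prove that the model is locally asymptotically normal and compute its Fisher information. One eigenpair of an explicit Gram-type matrix for each independent group of factors is locally asymptotically sufficient. Under a moment identification condition, we construct a root-$T$ consistent estimator that attains the information bound. We also find the conditional law of individual factors, loadings and forecasts given the panel. For one factor in time-reversible noise, the eigengap condition holds whenever the strength exceeds the threshold by a fixed margin. Below the threshold, consistent estimation is impossible.

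*Keywords:* Approximate factor model; Fisher information; Gram-type matrices; high-dimensional time series; local asymptotic normality; weak factors

## 1. Introduction

The spectral decomposition of Gram matrices is the standard tool for extracting a few common components from many time series. The usual framework is the approximate factor model

$$Y=AF^\top+U,\tag{1.1}$$

where $Y$ is a $p\times T$ panel, $A$ is a $p\times K$ loading matrix, the rows of $F$ form a $K$-dimensional latent process, and the noise $U$ may be dependent in both directions. The extracted factors are seldom the final goal. One wants to fit a model to the latent process, assess the precision of the fit, and forecast.

For pervasive factors, this is done by showing that estimated factors are close to the true ones (Bai [1], Bai and Ng [2], Doz, Giannone, and Reichlin [10]). Zhang, Zhou, and Wang [26] gave non-asymptotic bounds of this kind for eigenvectors of the right Gram matrix. In their Section 4.2, they compared the sample autocorrelations of estimated and true factors in order to fit parametric models to the latter. Consistency of the factors extends to strengths that diverge more slowly (Bai and Ng [3]).

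For bounded strengths and $p\asymp T$, however, principal components are inconsistent and undergo a phase transition (Baik, Ben Arous, and Péché [4], Paul [20], Onatski [18]). The question behind [26] then takes a different form: *how much information about the latent dynamics does the panel contain, and how can all of it be extracted?*

Two lines of work on bounded strengths come closest. The first finds thresholds, mean squared errors and spectral methods under structured noise or structured signals (Chen, Mourrat, and Xia [7], Barbier et al. [6], Mergny, Ko, and Krzakala [17], Zhang and Mondelli [27], Yang, Sen, and Lu [25], Chen et al. [8]). Where it evaluates the log-likelihood, it does so up to $o(T)$, whereas an efficiency theory needs log-likelihood ratios up to $o_P(1)$.

The second line reaches this precision. It does so below the transition (Onatski, Moreira, and Hallin [19], El Alaoui, Krzakala, and Jordan [11]) and, for the size of a single spike, above it (Dharmawansa, Johnstone, and Onatski [9]). Its arguments rely on rotational invariance or on independent coordinates, and serial dependence destroys both.

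Our *main contribution* is a likelihood theory for weak dynamic factors in dependent noise. For the Gaussian model of Section 2, above the threshold and under an eigengap condition, we obtain three results.

1. The model is locally asymptotically normal at the rate $T^{-1/2}$, with an explicit Fisher information. The central sequence depends on the panel only through at most $K$ eigenpairs (Theorem 3.1).
2. If the parameter is identified by finitely many second moments of $AF^\top$, an explicit estimator attains the information bound (Theorem 3.2).
3. Given the panel, any fixed number of linear functionals of $(A,F)$ are asymptotically normal up to signs, with explicit mean and covariance (Theorem 3.3).

To our knowledge, the first two results are new even for one autoregressive factor in white noise. In that case the information is a Whittle integral plus a rank-one correction (Corollary 4.1).

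The proof does not evaluate the likelihood integral. As in Le Cam and Yang [15], we view the panel as an incomplete observation and study the conditional law of the complete-data score. We treat this law by the Stein–Tikhomirov method [23], integrating by parts under the posterior. The main step is to construct a suitable vector field from the data.

The matrix that drives the argument is an analogue of the Bethe Hessian (Saade, Krzakala, and Zdeborová [22]) and is closely related to the preprocessed matrices in [17, 27]. The picture of a Gaussian measure with one condensed mode comes from the spherical spin glass (Kosterlitz, Thouless, and Jones [14]). The random matrix input is taken from Bandeira, Boedihardjo, and van Handel [5].

Section 2 gives the notation and conditions, Section 3 the main results, and Section 4 the applications. Section 5 concludes. All proofs are in the Supplementary Material that follows it.

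## 2. Notation and preliminary conditions

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. Put $\langle M,M'\rangle=\operatorname{tr}(M^\top M')$ and $\operatorname{sym}M=(M+M^\top)/2$. Let $n=p+T$ and $N=Kn$. A matrix is *bounded* if its spectral norm is bounded uniformly in $n$. The constants $C,c>0$ do not depend on $n$, and "w.h.p." means with probability tending to one.

The matrices $A,F,U$ are independent, centered and Gaussian, with

$$\operatorname{Cov}(\operatorname{vec}A)=p^{-1}\Sigma_A(\theta),\qquad \operatorname{Cov}(\operatorname{vec}F)=\Sigma_F(\theta),\qquad \operatorname{Cov}(\operatorname{vec}U)=\Omega .$$

Here $\theta$ lies in a bounded open convex set $\Theta\subset\mathbb R^d$, and $K,d$ are fixed. The scaling $p^{-1}$ makes the factors weak. The law of $Y$ is $\mathbb P_\theta$. We regard $\Omega$ as an operator on $p\times T$ matrices, and it is known until Section 4.3. With $\Sigma=\operatorname{diag}(\Sigma_A,\Sigma_F)$, the standardized latent vector is

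$$x=(a,f)=\Sigma^{-1/2}(\sqrt p\operatorname{vec}A,\operatorname{vec}F)\sim\mathcal N(0,I_N).$$

For a $p\times T$ matrix $Z$, let

$$\mathsf B(Z)=\begin{pmatrix}0&b(Z)\\ b(Z)^\top&0\end{pmatrix},\qquad b(Z)=p^{-1/2}\Sigma_A^{1/2}(I_K\otimes Z)\Sigma_F^{1/2}.$$

Define

$$W=\mathsf B(\Omega^{-1}U),\qquad \Psi(M)=\mathbb E(WMW),\qquad L=I+\Psi(I)-\mathsf B(\Omega^{-1}Y).\tag{2.1}$$

The two blocks of $\Psi(I)$ are the expected left and right Gram matrices of the weighted noise. If $I+\Psi(I)=\operatorname{diag}(D_A,D_F)$, null vectors of $L$ correspond to the eigenvalue one of the Gram matrices of $D_A^{-1/2}b(\Omega^{-1}Y)D_F^{-1/2}$.

### 2.2. Conditions

Each condition is understood to hold for all $\theta\in\Theta$ and all large $n$, with a constant $\kappa>1$.

**Condition 2.1.** The ratio $p/T$ and the eigenvalues of $\Sigma(\theta)$ and $\Omega$ lie in $[\kappa^{-1},\kappa]$. The map $\Sigma$ is twice continuously differentiable, and its first and second partial derivatives have norm at most $\kappa$. The indices $1,\dots,K$ are split into $J$ fixed groups, and columns of $A$ and $F$ from different groups are independent.

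The choice $J=1$ imposes no independence, while $J=K$ describes independent factors. Let $\Pi_j$ be the coordinate projection of $\mathbb R^N$ onto group $j$. Let $\mathcal D(M)$ be $M$ with the two off-diagonal blocks of the splitting $x=(a,f)$ set to zero. Denote by $\mathfrak A$ the algebra of matrices $M=\mathcal D(M)$ that commute with every $\Pi_j$. It is preserved by $\Psi$.

The matrix $L$ commutes with each $\Pi_j$. We write $(\lambda_j,v_j)$, with $\|v_j\|=1$, for the eigenpair of $L$ on the range of $\Pi_j$ whose eigenvalue is closest to zero.

**Condition 2.2 (supercriticality).** There is a symmetric $Q\in\mathfrak A$ with $Q\succeq\kappa^{-1}I$ and

$$Q=\Psi(Q)\{I+\Psi(Q)\}^{-1}.\tag{2.2}$$

Put $G=I-Q=\{I+\Psi(Q)\}^{-1}$ and $Q_j=\Pi_jQ$, so that $G\Psi(Q_j)=Q_j$. By operator monotonicity, the right side of (2.2) maps the order interval $[Q,(1+t)Q]$ into $[Q,\{1+(1-\kappa^{-1})t\}Q]$. Hence $Q$ is unique, and iteration from $I$ converges to it geometrically.

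**Condition 2.3 (eigengap).** The self-adjoint operator $\mathcal L(X)=G^{-1}X-\Psi(X)$ on $\mathbb R^{N\times N}$ satisfies $\|\mathcal L(X)\|_F\ge\kappa^{-1}\|X\|_F$ whenever $X$ is orthogonal to $Q_1,\dots,Q_J$.

One always has $\mathcal L(Q_j)=0$. Condition 2.3 replaces the usual assumption of distinct spiked eigenvalues, to which it reduces for white factors in white noise; see Section 4.1.

**Condition 2.4 (identification).** There is a fixed number of pairs $V_i\in\mathbb R^{p\times p}$, $V_i'\in\mathbb R^{T\times T}$ of norm at most $\kappa$ such that the moments

$$\mu_i(\theta)=T^{-1}\mathbb E_\theta\operatorname{tr}(A^\top V_iA\,F^\top V_i'F)$$

satisfy $\|\mu(\theta)-\mu(\theta')\|\ge\kappa^{-1}\|\theta-\theta'\|$ on $\Theta$.

This condition involves only the noiseless common component. For one stationary factor with $\Sigma_A=I$, take $V_i=I$ and let $V_i'$ be the shift by $i$ dates. Then $\mu_i$ is $1-i/T$ times the autocovariance at lag $i$. Autoregressions of fixed order are therefore covered on relatively compact sets of stationary parameters.

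The next result describes the scope of Conditions 2.2 and 2.3. Write $\Omega^{st}$, $1\le s,t\le T$, for the $p\times p$ blocks of $\Omega^{-1}$. Call the noise *reversible* if

$$\sum_{s,t}\|\Omega^{st}-\Omega^{ts}\|_F^2=o(n^2).\tag{2.3}$$

**Proposition 2.1.** *Assume Condition 2.1 and fix $\varepsilon>0$. Let $\rho$ be the operator norm of $\Psi$ on $(\mathbb R^{N\times N},\|\cdot\|_F)$.*

(i) *If $\rho\le1-\varepsilon$ throughout $\Theta$, no estimator is consistent at every $\theta\in\Theta$.*

(ii) *If $K=1$ and $\rho\ge1+\varepsilon$ throughout $\Theta$, Condition 2.2 holds after enlarging $\kappa$. If the noise is also reversible, so does Condition 2.3.*

The sum in (2.3) is zero for separable noise, for independent series with arbitrary individual dynamics, and for independent dates.

Property (2.3) also holds for stationary noise whose autocovariance matrices $\Gamma_h$ are symmetric, satisfy $\sum_h|h|\,\|\Gamma_h\|\le C$, and have a spectral density bounded below. Indeed, the block circulant version $\Omega_c$ then has $\Omega_c^{st}=\Omega_c^{ts}$, and $\|\Omega^{-1}-\Omega_c^{-1}\|_F^2\le C\|\Omega-\Omega_c\|_F^2\le Cp$.

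## 3. Main results

For a symmetric $M\in\mathfrak A$, consider the linear equation

$$X-G\Psi(X)G+G\Psi(X)^\top Q=2GMQ,\qquad X\in\mathfrak A,\tag{3.1}$$

and set

$$H=G\{M-\operatorname{sym}\Psi(X)\}G,\qquad Z=M-\operatorname{sym}\Psi(X+H).\tag{3.2}$$

For $l=1,\dots,d$, let $X_l,Z_l$ correspond to $M_l=\Sigma^{-1/2}(\partial_l\Sigma)\Sigma^{-1/2}$. Define

$$\mathcal I_n(\theta)_{ll'}=\frac1{2n}\Big[\operatorname{tr}(QM_lQM_{l'})+\operatorname{tr}\{GM_{l'}Q\,\Psi(X_l)\}\Big],\tag{3.3}$$

$$\Delta_n(\theta)_l=\frac1{2\sqrt n}\sum_{j=1}^J\Big\{\operatorname{tr}(Q_j)\,v_j^\top Z_lv_j-\operatorname{tr}(\Pi_jX_l)\,\lambda_j\Big\}.\tag{3.4}$$

Substituting (3.1) for $GM_{l'}Q$ shows that $\mathcal I_n$ is symmetric.

**Theorem 3.1 (Local asymptotic normality).** *Assume Conditions 2.1–2.3. For large $n$, equation (3.1) has a unique solution, and $\|X\|\le C\|M\|$. Let $h_n$ be bounded, and let $\theta_n$ and $\theta_n+h_n/\sqrt n$ lie in $\Theta$. Then, under $\mathbb P_{\theta_n}$,*

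$$\log\frac{d\mathbb P_{\theta_n+h_n/\sqrt n}}{d\mathbb P_{\theta_n}}=h_n^\top\Delta_n(\theta_n)-\tfrac12h_n^\top\mathcal I_n(\theta_n)h_n+o_P(1).$$

*The matrices $\mathcal I_n(\theta_n)$ are bounded. Along any subsequence on which they converge to $\mathcal I$, the vector $\Delta_n(\theta_n)$ converges in law to $\mathcal N(0,\mathcal I)$.*

Thus $J$ eigenpairs carry all the local information in the $pT$ observations. In the invariant setting of [9], the largest eigenvalue is enough. Here the eigenvectors are needed as well, and (3.4) gives the optimal combination of the two.

The matrix $L$ depends on $\theta$, so a pilot estimator is needed. We obtain one by splitting the data with added noise, a device from selective inference (Rasines and Young [21]). Below, $\delta>0$ is a sufficiently small constant depending only on $\kappa$, $K$ and $d$.

**Algorithm: Efficient estimation of the latent dynamics**

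**Step 1.** Draw an independent copy $U'$ of $U$. Put $Y_1=Y+\delta U'$ and $Y_2=Y-\delta^{-1}U'$.

**Step 2.** For each $\vartheta$ in a fixed finite $\delta$-net of $\Theta$, compute $v_1,\dots,v_J$ from $(Y_1,\vartheta)$. Define $\hat A,\hat F$ by
$$(\sqrt p\operatorname{vec}\hat A,\operatorname{vec}\hat F)=\sqrt n\,\Sigma(\vartheta)^{1/2}\textstyle\sum_jv_j.$$
Keep the pair that maximizes the smallest singular value of $\hat C=T^{-1}\hat A^\top Y_2\hat F$.

**Step 3.** Let $\alpha_i(Z)=T^{-2}\hat F^\top Z^\top V_iZ\hat F$ and $\beta_i(Z)=T^{-1}\hat A^\top ZV_i'Z^\top\hat A$. Put
$$\hat\alpha_i=\alpha_i(Y_2)-(1+\delta^{-2})\,\mathbb E_Z\alpha_i(Z),$$
where $\mathbb E_Z$ integrates only over $Z\sim\mathcal N(0,\Omega)$, and define $\hat\beta_i$ likewise. Set $\hat\mu_i=\operatorname{tr}(\hat\alpha_i\hat C^{-1}\hat\beta_i\hat C^{-\top})$.

**Step 4.** Let $\tilde\theta$ minimize $\|\mu(\vartheta)-\hat\mu\|$ over $\Theta\cap n^{-1/2}\mathbb Z^d$.

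**Output:** $\hat\theta=\tilde\theta+n^{-1/2}\mathcal I_n(\tilde\theta)^{-1}\Delta_n(\tilde\theta)$. The output is arbitrary if an inverse does not exist.

**Theorem 3.2 (Efficient estimation).** *Assume Conditions 2.1–2.4 and fix $\theta\in\Theta$. Then $\liminf_n\lambda_{\min}\{\mathcal I_n(\theta)\}>0$. For every bounded $h_n$, under $\mathbb P_{\theta_n}$ with $\theta_n=\theta+h_n/\sqrt n$,*

$$\sqrt n\,\mathcal I_n(\theta)^{1/2}(\hat\theta-\theta_n)\ \Longrightarrow\ \mathcal N(0,I_d).$$

By Theorem 3.1 and the Hájek–Le Cam theorems (van der Vaart [24]), this limit is optimal. Along subsequences on which $\mathcal I_n(\theta)$ converges, $\hat\theta$ is best regular, and it is locally asymptotically minimax for bounded continuous bowl-shaped losses.

For one factor in reversible noise, Proposition 2.1 now gives a dichotomy under Conditions 2.1 and 2.4. If $\rho\le1-\varepsilon$, the dynamics cannot be estimated consistently. If $\rho\ge1+\varepsilon$, they can be estimated efficiently at the parametric rate.

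**Theorem 3.3 (Conditional law of factors and loadings).** *Assume Conditions 2.1–2.3. Let $D$ be a bounded deterministic matrix with $N$ columns and a fixed number of rows. The bounded Lipschitz distance between the conditional law of $D(\sqrt p\operatorname{vec}A,\operatorname{vec}F)$ given $Y$ and*

$$2^{-J}\sum_{\sigma\in\{\pm1\}^J}\mathcal N\Big(D\Sigma^{1/2}\sum_j\sigma_j\sqrt{\operatorname{tr}Q_j}\;v_j,\ \ D\Sigma^{1/2}G\Sigma^{1/2}D^\top\Big)\tag{3.5}$$

*tends to zero in probability, uniformly in $\theta$. If Condition 2.4 also holds, then for each fixed $\theta$ the convergence remains true with (3.5) evaluated at $\tilde\theta$.*

Since $G\succeq cI$, no coordinate of the latent process can be recovered consistently, even up to sign. Theorem 3.2 therefore holds in a regime where estimated factors are not valid substitutes for the true ones.

## 4. Applications to high-dimensional time series

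### 4.1. A Whittle formula for weak factors

Let $\Omega=I$, $\Sigma_A=I$ and $p/T\to\gamma\in(0,\infty)$. Let the factors be independent and stationary, with autocovariances $\int e^{ih\omega}g_k(\omega)$, where $\int$ denotes the average over $[-\pi,\pi]$. Suppose that each $g_k=g_{k,\theta}$ is positive and, together with its first two $\theta$-derivatives, continuous on $[-\pi,\pi]\times\overline\Theta$. Write $\dot g_k$ for the gradient in $\theta$.

When $\int g_k^2>\gamma$, let $q_k\in(0,1)$ be the unique solution of

$$(1-q_k)\int\frac{g_k^2}{1+q_kg_k}=\gamma .$$

**Corollary 4.1.** *Suppose that, on $\overline\Theta$,*

$$\int g_k^2>\gamma\ \text{ for all }k,\qquad \int\frac{g_k(g_{k'}-g_k)}{1+q_kg_k}\ne0\ \text{ for all }k\ne k'.$$

*Then Conditions 2.1–2.3 hold with $J=K$, and*

$$\frac nT\,\mathcal I_n(\theta)\to\sum_{k=1}^K\left\{\frac12\int\frac{q_k^2\,\dot g_k\dot g_k^\top}{(1+q_kg_k)^2}+\frac{\tau_k}{\gamma-\tau_kw_k}\,u_ku_k^\top\right\},\tag{4.1}$$

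*where*

$$\tau_k=(1-q_k)(1-2q_k),\qquad u_k=\int\frac{q_kg_k\dot g_k}{(1+q_kg_k)^2},\qquad w_k=\int\frac{g_k^2(1-q_kg_k)}{(1+q_kg_k)^2}.$$

The first term is the Whittle information of a factor observed in white noise of known variance $1/q_k$. The second has the sign of $1-2q_k$, so that simpler experiment can either overstate or understate the information in the panel.

For example, take one AR(1) factor with variance $\lambda>\sqrt\gamma$ and autoregressive coefficient zero. The information per date about the coefficient is $\{(\lambda^2-\gamma)/(\lambda^2+\lambda)\}^2$, compared with one for an observed factor.

As a check, take $g\equiv\lambda$, $\gamma=1$ and $\theta=\log\lambda$. Then (4.1) equals $(1-\lambda^{-1})/4$. This agrees with the central limit theorem for the largest eigenvalue in [20], once the fluctuation of $\|A\|^2$ is included.

### 4.2. Forecasting

Let $K=1$ and assume Conditions 2.1–2.3. Write a future value of the Gaussian factor as $F_{T+h}=c^\top F+\epsilon$, where $c$ is bounded and $\epsilon$ is an independent prediction error of bounded variance. Define

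$$(\sqrt p\,\check A,\check F)=\sqrt{\operatorname{tr}Q}\;\Sigma^{1/2}v_1,\qquad \operatorname{diag}(G_A,G_F)=\Sigma^{1/2}G\Sigma^{1/2}.$$

By Theorem 3.3, the conditional law of the future common component $\sqrt p\,A_iF_{T+h}$ is asymptotically that of a product of independent variables with laws

$$\mathcal N\big(\sqrt p\,\check A_i,\,(G_A)_{ii}\big)\qquad\text{and}\qquad\mathcal N\big(c^\top\check F,\ \operatorname{Var}\epsilon+c^\top G_Fc\big).$$

The sign ambiguity cancels in the product. Its quantiles give forecast intervals with asymptotically exact conditional coverage. In the setting of Section 4.1, $G_F=(\Sigma_F^{-1}+q_1I)^{-1}+o(1)$ is the error covariance of a Kalman smoother.

### 4.3. Unknown noise parameters

**Corollary 4.2.** *Let $\Omega=\Omega(\eta)$ be Lipschitz in spectral norm, uniformly in $n$, in a parameter $\eta\in\mathbb R^{d'}$. Suppose that Conditions 2.1–2.4 hold uniformly near the true $\eta$. If $\hat\eta$ takes values in $n^{-1}\mathbb Z^{d'}$ and $\hat\eta-\eta=O_P(n^{-1})$, then Theorem 3.2 remains true when the algorithm uses $\Omega(\hat\eta)$.*

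The rate $n^{-1}$ is natural because there are $pT$ observations. For any bounded operator $O$,

$$(pT)^{-1}\langle Y,OY\rangle=(pT)^{-1}\operatorname{tr}(O\Omega)+O_P(n^{-1}).$$

A rounded moment estimator therefore qualifies whenever $\eta$ is a Lipschitz function of finitely many such traces.

## 5. Conclusions

Above the threshold, and under the eigengap and identification conditions, the dynamics of weak factors can be estimated at the parametric rate although the factors themselves cannot be recovered. The information is given by (3.3), and a few eigenpairs contain all of it.

The results are asymptotic and use Gaussian loadings, factors and noise. We verified the eigengap condition for one factor in reversible noise and for separated independent factors in white noise. In other models it remains a deterministic assumption to be checked. The critical window $\rho\to1$ and nonparametric noise covariances are not treated.

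## Supplementary Material

Section A proves the main results, Section B proves Proposition 2.1 and the corollaries, and Section C contains the technical lemmas. Section C does not use the other two and may be read first. Unless $\theta$ is said to be fixed, all statements hold along arbitrary sequences of parameters.

Let $E_\nu$, $\nu\le pT$, be the standard basis of $\mathbb R^{p\times T}$. Put $B_\nu=\mathsf B(\Omega^{-1/2}E_\nu)$, with upper right block $b_\nu$. Observing $Y$ is equivalent to observing

$$y_\nu=\tfrac12x^\top B_\nu x+z_\nu,$$

where $z$ is standard normal and independent of $x$. We have $W=\sum_\nu z_\nu B_\nu$ and $\Psi(M)=\sum_\nu B_\nu MB_\nu$. Define

$$S=\sum_\nu\tfrac12(x^\top B_\nu x)B_\nu,\qquad L_0=I+\Psi(I)-W,\qquad \xi=\mathcal D(xx^\top)-I,\qquad r=\Psi(\xi)x,$$

so that $L=L_0-S$. Put $P=\sum_jv_jv_j^\top$ and $s_j=v_j^\top x$. Section C introduces four further objects:

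- the integration by parts operator $\mathsf d$ (Lemma C.2);
- the inverse $R$ of $L_0$ and the map $\mathcal H$ (Lemma C.4);
- the relation $u\rightsquigarrow X$ (Lemma C.5);
- the reduced inverse $L^+$ of $L$ on an event $\mathcal E$ (Lemma C.6).

### A. Proofs of the main results

The first proposition is the key step. It writes the complete-data score as a function of the eigenpairs plus a term of conditional mean zero.

**Proposition A.1.** *Let $M\in\mathfrak A$ be symmetric and let $X$ solve (3.1), with both bounded. Define $H,Z$ by (3.2) and put $\Xi=X+H$. There is a bounded matrix $\Gamma=\Gamma(Y)$ such that $\phi=\Gamma x$ satisfies $\phi\rightsquigarrow\Xi$ and*

$$\mathsf d(\phi)=\langle M,\xi\rangle-\sum_j\big\{\operatorname{tr}(Q_j)v_j^\top Zv_j-\operatorname{tr}(\Pi_jX)\lambda_j\big\}+e_n,\qquad \mathbb E(|e_n|\mid Y)=o_P(\sqrt n).\tag{A.1}$$

*Proof.* **Step 1: algebra.** Put $\tilde Z=M-\operatorname{sym}\Psi(X)$. Then $H=G\tilde ZG$ and $\tilde Z=Z+\Psi(H)$, so $H=\mathcal H(Z)$.

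Multiplying (3.1) on the left by $G^{-1}$ gives $\mathcal L(X)=2\tilde ZQ$. Also $\mathcal L(H)=\tilde ZG-\Psi(H)=Z-\tilde ZQ$. Hence

$$\mathcal L(\Xi)=Z+\tilde ZQ,\qquad \mathcal L(H+X/2)=Z.\tag{A.2}$$

Since $\mathcal L$ is self-adjoint and $\mathcal L(Q_j)=0$, the second identity gives $\operatorname{tr}(ZQ_j)=0$ for every $j$.

**Step 2: the vector field.** Set $c_j=\operatorname{tr}(\Pi_jX)/\operatorname{tr}Q_j$ and

$$\Gamma_0=L^+Z(I+P),\qquad \Gamma=\Gamma_0+\sum_jc_jv_jv_j^\top .$$

We compare $\phi=\Gamma x$ with

$$\phi^\circ=R\{Zx+Zm+\Psi(\Xi)x\},\qquad m=R\Psi(Q)x.$$

By Lemma C.5 and (A.2),

$$\phi^\circ\rightsquigarrow GZ+H\Psi(Q)+G\Psi(\Xi)=G\{Z+\tilde ZQ+\Psi(\Xi)\}=\Xi .$$

Therefore $S\phi^\circ=\Psi(\Xi)x+o_P(\sqrt n)$, and so $L\phi^\circ=Z(x+m)+o_P(\sqrt n)$. Lemma C.6(a) gives $m=Px+o_P(\sqrt n)$. Applying $L^+$, we obtain

$$(I-P)\phi^\circ=\Gamma_0x+o_P(\sqrt n).\tag{A.3}$$

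To find the component of $\phi^\circ$ along $v_j$, apply (C.2) to the matrix $\Pi_jL^+\Gamma_0$. With Lemmas C.4 and C.6(b), this gives

$$x^\top\Pi_j\Gamma_0x=\operatorname{tr}(\Pi_jL^+ZL^+)+O_P(\sqrt n)=\operatorname{tr}(\Pi_jH)+o_P(n).$$

On the other hand, $x^\top\Pi_j\phi^\circ=\operatorname{tr}(\Pi_j\Xi)+o_P(n)$ by Lemma C.5. Subtracting and using (A.3),

$$s_j\,v_j^\top\phi^\circ=\operatorname{tr}(\Pi_jX)+o_P(n).$$

Since $s_j^2=\operatorname{tr}Q_j+o_P(n)$, it follows that $v_j^\top\phi^\circ=c_js_j+o_P(\sqrt n)$. Thus $\phi=\phi^\circ+o_P(\sqrt n)$, and $\phi\rightsquigarrow\Xi$.

**Step 3: the expansion.** Put $\epsilon_j=v_j^\top Zv_j-c_j\lambda_j$. On $\mathcal E$ we have the exact identity

$$\phi^\top Lx=x^\top(I+P)Z(I-P)x+\sum_jc_j\lambda_js_j^2=x^\top Zx-\sum_j\epsilon_js_j^2 .$$

By Lemma C.6(b) and Step 1,

$$\operatorname{tr}\Gamma=\operatorname{tr}(GZ)+O_P(1)=\operatorname{tr}Z+O_P(1),$$

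with a remainder that is a function of $Y$.

The same two computations apply to $\Pi_j\Gamma$. Together with (C.2), they give $\epsilon_js_j^2=\langle\Pi_jZ,\xi\rangle+O_P(\sqrt n)$, so that $\epsilon_j=O_P(n^{-1/2})$. By Lemma C.6(a), replacing $s_j^2$ by $\operatorname{tr}Q_j$ in $\epsilon_js_j^2$ costs only $O_P(1)$ in conditional $L^1$ norm.

Finally, $\phi^\top r-\langle\Psi(\Xi),\xi\rangle$ is $o_P(\sqrt n)$ by Lemma C.5, and it is $O(\sqrt n)$ in $L^2$ by Lemma C.1. It is therefore $o(\sqrt n)$ in $L^1$. Insert these expansions into $\mathsf d(\phi)=\phi^\top(Lx+r)-\operatorname{tr}\Gamma$ and use $Z+\operatorname{sym}\Psi(\Xi)=M$. This proves (A.1). ∎

**Proposition A.2.** *For large $n$, equation (3.1) is uniquely solvable, and $\|X\|\le C\|M\|$.*

*Proof.* It suffices to prove the bound for every solution. The case $M=0$ then shows that the left side of (3.1) is injective on $\mathfrak A$, and hence bijective.

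If the bound fails, there is a subsequence of solutions with $\|X\|=1$ and $\|M\|\to0$. Apply Proposition A.1. We have $\langle M,\xi\rangle=o(\sqrt n)$ in $L^2$ and $\mathbb E\{\mathsf d(\phi)\mid Y\}=0$. So the sum in (A.1) is $o_P(\sqrt n)$, and therefore $\mathsf d(\phi)=o_P(\sqrt n)$. Being $O(\sqrt n)$ in $L^2$, it is $o(\sqrt n)$ in $L^{3/2}$.

Put $M'=\operatorname{sym}\Xi$. By Lemma C.5, (C.1) and Hölder's inequality,

$$2\|M'\|_F^2+o(n)=2\,\mathbb E(x^\top M'\phi)=\mathbb E\{\mathsf d(\phi)\langle M',\xi\rangle\}=o(n).$$

Lemma C.1(a) gives $\|\Psi(M')\|\to0$. Then $Z=M-\Psi(M')$, $H=\mathcal H(Z)$ and $\tilde Z=Z+\Psi(H)$ all tend to zero in norm.

Consequently, both $\mathcal L(X)=2\tilde ZQ$ and $\operatorname{sym}X=M'-H$ have Frobenius norm $o(\sqrt n)$. The matrices $X$ and $\operatorname{sym}X$ have the same projection onto the span of the $Q_j$. Condition 2.3 thus yields $\|X\|_F=o(\sqrt n)$. Hence $\|\Psi(X)\|\to0$, and (3.1) forces $\|X\|\to0$, a contradiction. ∎

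Define the complete-data score and information by

$$\Delta^c_l=\frac{\langle M_l,\xi\rangle}{2\sqrt n},\qquad \mathcal I^c_{ll'}=\frac{\operatorname{tr}(M_lM_{l'})}{2n}.$$

**Proposition A.3.** *For bounded deterministic $t\in\mathbb R^d$ and $e\in\mathbb R^N$, and for $\sigma\in\{\pm1\}^J$,*

$$\mathbb E\Big[e^{it^\top(\Delta^c-\Delta_n)+ie^\top(I-P)x}\,1\{\operatorname{sign}s=\sigma\}\,\Big|\,Y\Big]=2^{-J}e^{-\frac12t^\top(\mathcal I^c-\mathcal I_n)t-\frac12e^\top Ge}+o_P(1).$$

*Proof.* Take $M=\sum_lt_lM_l$ in Proposition A.1. By (3.1) and (3.2),

$$\operatorname{tr}(M\Xi)=\operatorname{tr}(MGMG)+2\operatorname{tr}(MGMQ)-\operatorname{tr}\{GMQ\Psi(X)\}=2n\,t^\top(\mathcal I^c-\mathcal I_n)t,$$

where the last step uses $G+Q=I$.

For $u\in[0,1]$, let $\psi_u=\exp\{iut^\top(\Delta^c-\Delta_n)\}$ and $\chi(u)=\mathbb E(\psi_u\mid Y)$. By (A.1) and (C.1), uniformly in $u$,

$$\chi'(u)=\frac{i}{2\sqrt n}\mathbb E\{\mathsf d(\phi)\psi_u\mid Y\}+o_P(1)=-\frac u{2n}\mathbb E(x^\top M\phi\;\psi_u\mid Y)+o_P(1).$$

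By Lemma C.5 and uniform integrability, $n^{-1}\{x^\top M\phi-\operatorname{tr}(M\Xi)\}\to0$ in $L^1$. Solving the differential equation gives

$$\chi(1)=\exp\{-\tfrac12t^\top(\mathcal I^c-\mathcal I_n)t\}+o_P(1).$$

The reflection $x\mapsto(I-2\Pi_j)x$ preserves the posterior and $\Delta^c$, and it changes the sign of $s_j$ alone. This proves the claim for $e=0$.

For general $e$, use the field $w=L^+e$, which does not depend on $x$. It is orthogonal to every $v_j$. The indicator is therefore constant in the direction $w$ and may be included in (C.1). On $\mathcal E$,

$$\mathsf d(w)=e^\top(I-P)x+w^\top r.$$

Lemmas C.6(c), C.4 and C.1(c) show that

$$w^\top r\to0,\qquad n^{-1/2}w^\top Mx\to0,\qquad w^\top e-e^\top Ge\to0$$

in probability. These variables are bounded in $L^2$, so they also converge in $L^1$.

Let $\tilde\chi(u)$ be the left side of the claim with $ue$ in place of $e$. Then (C.1) gives $\tilde\chi'(u)=-u\,e^\top Ge\,\tilde\chi(u)+o_P(1)$ uniformly on $[0,1]$. Integration finishes the proof. ∎

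**Proof of Theorem 3.1.** Solvability is Proposition A.2, which also shows that $\mathcal I_n$ is bounded. Passing to subsequences, assume that $h=h_n$, $\mathcal I_n$ and $\mathcal I^c$ converge. Write

$$\Sigma^{-1/2}\,\Sigma(\theta_n+h/\sqrt n)\,\Sigma^{-1/2}=I+E,\qquad \Big\|E-n^{-1/2}\sum_lh_lM_l\Big\|\le C/n.$$

The likelihood ratio for $(A,F)$ is

$$\ell^c=\det(I+E)^{-1/2}\exp\big[\tfrac12x^\top\{I-(I+E)^{-1}\}x\big]=\exp\{h^\top\Delta^c-\tfrac12h^\top\mathcal I^ch+o_P(1)\}.$$

Both $\mathbb E(\ell^c)^2=\det(I-E^2)^{-1/2}$ and $\mathbb Ee^{2h^\top\Delta^c}$ are bounded. The law of $Y$ given $(A,F)$ is free of $\theta$. Hence the likelihood ratio for $Y$ equals

$$\mathbb E(\ell^c\mid Y)=e^{-\frac12h^\top\mathcal I^ch}\,\mathbb E(e^{h^\top\Delta^c}\mid Y)+o_P(1).$$

Taking conditional means in (A.1) gives $\Delta_n=\mathbb E(\Delta^c\mid Y)+o_P(1)=O_P(1)$. By Proposition A.3, the conditional law of $\Delta^c-\Delta_n$ approaches a centered normal law with covariance $\lim(\mathcal I^c-\mathcal I_n)$. The exponential moment bound provides uniform integrability. The likelihood ratio is therefore

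$$\exp\{h^\top\Delta_n-\tfrac12h^\top\mathcal I_nh\}+o_P(1),$$

and we may take logarithms because $\Delta_n$ is tight.

Finally, the central limit theorem for Gaussian quadratic forms and Proposition A.3 give

$$e^{-\frac12t^\top\mathcal I^ct}+o(1)=\mathbb Ee^{it^\top\Delta^c}=e^{-\frac12t^\top(\mathcal I^c-\mathcal I_n)t}\,\mathbb Ee^{it^\top\Delta_n}+o(1).$$

Thus $\Delta_n$ has the stated limit. ∎

**Proof of Theorem 3.2.** **Step 1: the pilot.** We show that $\tilde\theta-\theta_n=O_P(n^{-1/2})$ along every sequence $\theta_n\to\theta$.

The noise $U-\delta^{-1}U'$ in $Y_2$ has covariance $(1+\delta^{-2})\Omega$ and is independent of $(A,F,Y_1)$. Every candidate in Step 2 of the algorithm has $\|\hat A\|\le C$ and $\|\hat F\|\le C\sqrt n$. Put $C_A=\hat A^\top A$ and $C_F=F^\top\hat F/T$. Conditional variance bounds for Gaussian linear and quadratic forms give

$$\hat C=C_AC_F+O_P(n^{-1/2}),$$

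$$\hat\alpha_i=C_F^\top A^\top V_iA\,C_F+O_P(n^{-1/2}),\qquad \hat\beta_i=T^{-1}C_AF^\top V_i'F\,C_A^\top+O_P(n^{-1/2}).$$

These hold simultaneously for the finitely many candidates.

Consider a net point $\vartheta$ within $\delta$ of $\theta_n$. W.h.p. $\|L(Y_1,\vartheta)-L(Y,\theta_n)\|\le C\delta$. By Lemma C.6 and the Davis–Kahan theorem, the corresponding vectors $v_j$ differ by at most $C\delta$ up to sign.

By Lemmas C.5 and C.6(a), the matrix $C_A$ of this candidate is within $C\delta+o_P(1)$ of $D_0\bar Q_A$. Here $D_0$ is diagonal with entries $\pm(n/\operatorname{tr}Q_j)^{1/2}$. The $K\times K$ matrix $\bar Q_A$ consists of the normalized traces of the $p\times p$ loading blocks of $\Sigma^{1/2}Q\Sigma^{1/2}$, so $\bar Q_A\succeq\kappa^{-2}I$. The same argument applies to $C_F$.

For small $\delta$, this candidate has $\sigma_{\min}(\hat C)\ge c$ w.h.p., and hence so does the selected one. Its matrices $C_A$ and $C_F$ are then invertible and cancel from $\hat\mu_i$:

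$$\hat\mu_i=T^{-1}\operatorname{tr}(A^\top V_iA\,F^\top V_i'F)+O_P(n^{-1/2})=\mu_i(\theta_n)+O_P(n^{-1/2}).$$

Since $\mu$ is Lipschitz, Condition 2.4 gives the claim.

**Step 2: nonsingularity.** Suppose that $u_n^\top\mathcal I_n(\theta)u_n\to0$ along a subsequence, for unit vectors $u_n$. By Theorem 3.1, the total variation distance between $\mathbb P_\theta$ and $\mathbb P_{\theta+tu_n/\sqrt n}$ tends to zero for each $t$. It therefore does so for some $t=t_n\to\infty$ with $t_n=o(\sqrt n)$. This contradicts Step 1.

**Step 3: the update.** Let $\theta'=\theta+h/\sqrt n$ with $h$ bounded and deterministic. By Theorem 3.1, $\mathbb P_{\theta'}$ and $\mathbb P_\theta$ are mutually contiguous. Expand the likelihood ratio of $\theta'\pm k/\sqrt n$ against $\theta'$ in two ways, using Theorem 3.1 at $\theta$ and at $\theta'$. Comparing the results gives

$$\mathcal I_n(\theta')=\mathcal I_n(\theta)+o(1),\qquad \Delta_n(\theta')=\Delta_n(\theta)-\mathcal I_n(\theta)h+o_P(1).$$

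With probability arbitrarily close to one, $\tilde\theta$ is one of a bounded number of such points $\theta'$. Therefore

$$\sqrt n(\hat\theta-\theta)=\mathcal I_n(\theta)^{-1}\Delta_n(\theta)+o_P(1).$$

Theorem 3.1 and Le Cam's third lemma finish the proof. ∎

**Proof of Theorem 3.3.** By Lemmas C.5 and C.6(a), $|s_j|=\sqrt{\operatorname{tr}Q_j}+O_P(1)$, and $e^\top v_j=o_P(1)$ for bounded deterministic $e$. Hence

$$e^\top x=\sum_j\operatorname{sign}(s_j)\sqrt{\operatorname{tr}Q_j}\;e^\top v_j+e^\top(I-P)x+o_P(1).$$

Applying Proposition A.3 to linear combinations of the rows of $D\Sigma^{1/2}$ gives (3.5).

For $\theta'=\theta+h/\sqrt n$, the posterior of $(A,F)$ under $\theta'$ is the posterior under $\theta$ reweighted by $\ell^c$. Up to $o(1)$ in $L^1$, this weight is a function of $\Delta^c$. By Proposition A.3, $\Delta^c$ is asymptotically independent of the functionals given $Y$. The reweighting thus changes their conditional law by $o_P(1)$. The first assertion at $\theta'$, contiguity and the discreteness of $\tilde\theta$ now give the second assertion. ∎

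### B. Proofs of Proposition 2.1 and the corollaries

**Proof of Proposition 2.1(i).** By Lemmas C.1 and C.3, the event

$$\{\|S\|\le1-\varepsilon/2,\ \|S\|_F\le C\}$$

has probability tending to one. Condition $x$ on this event, and consider the resulting likelihood ratio of $Y$ against pure noise. With $x'$ an independent standard normal vector, its second moment is at most $1+o(1)$ times the supremum over the event of

$$\mathbb E_{x'}\exp(\tfrac12x'^\top Sx')=\det(I-S)^{-1/2}.$$

Since $\operatorname{tr}S=0$, this is bounded by a constant $C_1$ that is free of $\theta$.

By the Cauchy–Schwarz inequality, events whose $\mathbb P_\theta$-probability tends to one have probability at least $1/C_1-o(1)$ under pure noise. A consistent estimator would produce arbitrarily many disjoint events of this kind, which is impossible. ∎

**Proof of Proposition 2.1(ii).** Write block diagonal matrices as $\operatorname{diag}(M',M'')$. For $K=1$, the matrix $\Lambda=\sum_\nu\operatorname{vec}b_\nu(\operatorname{vec}b_\nu)^\top$ has its eigenvalues in $[c/n,C/n]$. In particular, for block diagonal $M\succeq0$,

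$$\Psi(M)\succeq\frac cn\operatorname{diag}\{(\operatorname{tr}M'')I,\ (\operatorname{tr}M')I\}.\tag{B.1}$$

*Condition 2.2.* The spectral radius of a positive map on matrices is an eigenvalue with a positive semidefinite eigenvector (Evans and Høegh-Krohn [12]). Taking its real part and applying $\mathcal D$, we get $M\in\mathfrak A$ with $M\succeq0$, $\|M\|=1$ and $\Psi(M)=\rho M$. Lemma C.1(a) gives $\operatorname{tr}M\ge cn$.

The right side of (2.2), evaluated at $(1-\rho^{-1})M$, dominates $(1-\rho^{-1})M$. The iterates from this point therefore increase to a solution $Q$ with $\operatorname{tr}Q\ge cn$. Two applications of (B.1) and (2.2) give $Q\succeq cI$.

*Condition 2.3.* The operator $\mathcal L$ preserves the block diagonal and the block off-diagonal matrices. Let $\Lambda^\sharp$ be obtained from $\Lambda$ by exchanging its $(s,t)$ and $(t,s)$ blocks. By (2.3), $\|\Lambda-\Lambda^\sharp\|_F\to0$. This has two consequences. On off-diagonal matrices, $\Psi$ has norm $\|\Lambda^\sharp\|=o(1)$, so $\mathcal L\succeq1-o(1)$ there. On antisymmetric block diagonal matrices, $\Psi$ also has norm $o(1)$.

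Let $\omega=\operatorname{tr}\{Q'\Psi(Q)'\}=\operatorname{tr}\{Q''\Psi(Q)''\}$, which is of order $n$, and put

$$\Lambda_2=\omega^{-1}\Psi(Q)''\otimes\Psi(Q)'.$$

For a small constant $c_1$, the matrix $\Lambda_1=\Lambda-c_1\Lambda_2$ is positive semidefinite. Accordingly $\Psi=\Psi_1+c_1\Psi_2$, where $\Psi_1(X)=\sum_\nu\tilde B_\nu X\tilde B_\nu$ with symmetric $\tilde B_\nu$, and $\Psi_1(Q)=(1-c_1)\Psi(Q)$. On block diagonal matrices, $\Psi_2$ annihilates the antisymmetric ones, and

$$\langle X,\Psi_2(X)\rangle=2\omega^{-1}\operatorname{tr}\{\Psi(Q)'X'\}\operatorname{tr}\{\Psi(Q)''X''\}$$

vanishes on a hyperplane.

Work in an eigenbasis of $Q$ compatible with the blocks, with eigenvalues $q_i$. Put $\psi_i=q_i/(1-q_i)$ and $w_{ik}=q_i/\psi_k$. Since $\psi_i$ increases with $q_i$, we have $w_{ik}+w_{ki}\ge w_{ii}+w_{kk}$. For block diagonal $X$, define

$$\tilde X_{ik}=(X_{ik}+X_{ki})\frac{w_{ik}}{w_{ik}+w_{ki}}.$$

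Then $\operatorname{sym}\tilde X=\operatorname{sym}X$, and so

$$\langle X,\Psi_1(X)\rangle=\operatorname{tr}\{\tilde X\Psi_1(\tilde X)\}+o(1)\|X\|_F^2.$$

Apply $\operatorname{tr}(O^2)\le\|O\|_F^2$ to $O=Q^{-1/2}\tilde X\tilde B_\nu Q^{1/2}$ and sum over $\nu$. This gives

$$\frac{\operatorname{tr}\{\tilde X\Psi_1(\tilde X)\}}{1-c_1}\le\sum_{i,k}\frac{\tilde X_{ik}^2}{w_{ik}}=\frac12\sum_{i,k}\frac{(X_{ik}+X_{ki})^2}{w_{ik}+w_{ki}}\le\sum_{i,k}\frac{X_{ik}^2}{w_{ii}}=\langle X,G^{-1}X\rangle .$$

Thus $\langle X,\mathcal L(X)\rangle\ge\{c_1-o(1)\}\|X\|_F^2$ on a hyperplane. By the min–max principle, all eigenvalues of $\mathcal L$ but one are at least $c_1-o(1)$. The remaining one is the zero eigenvalue belonging to $Q$. ∎

**Proof of Corollary 4.1.** Let $\Sigma_k$ be the Toeplitz covariance of factor $k$. Condition 2.1 is immediate. On group $k$,

$$\Psi\{\operatorname{diag}(X',X'')\}=p^{-1}\operatorname{diag}\{\operatorname{tr}(\Sigma_kX'')I,\ \operatorname{tr}(X')\Sigma_k\}.$$

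Therefore $Q_k=\operatorname{diag}\{qI,\ q\Sigma_k(I+q\Sigma_k)^{-1}\}$, where $q=q_{k,n}$ solves

$$(1-q)\operatorname{tr}\{\Sigma_k^2(I+q\Sigma_k)^{-1}\}=p.$$

By Szegő's theorem, normalized traces of products of these Toeplitz matrices and their inverses converge to the integrals of the corresponding symbols. The convergence is uniform on $\overline\Theta$ by equicontinuity. So $q_{k,n}\to q_k$, and Condition 2.2 holds.

The operator $\mathcal L$ is congruent to $I-\tilde\Psi$, where $\tilde\Psi(X)=G^{1/2}\Psi(G^{1/2}X)$, through a bounded map with bounded inverse. On matrices with $\mathcal D(X)=0$, the norm of $\tilde\Psi$ is $O(n^{-1})$. On matrices $X=\mathcal D(X)=\Pi_kX\Pi_{k'}$, it has rank two with eigenvalues $\pm\varsigma_{kk'}$, where

$$\varsigma_{kk'}^2=p^{-1}(1-q_{k,n})\operatorname{tr}\{(I+q_{k,n}\Sigma_k)^{-1}\Sigma_k\Sigma_{k'}\}.$$

We have $\varsigma_{kk}=1$, and by hypothesis $\varsigma_{kk'}$ stays away from one for $k\ne k'$. This proves Condition 2.3.

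Equation (3.1) separates over the groups. On group $k$, write $\Psi(X_l)=\operatorname{diag}(\beta I,\alpha\Sigma_k)$. Taking traces in (3.1) gives

$$\alpha=\tau_k\beta+o(1),\qquad \gamma\beta=w_k\alpha+2(u_k)_l+o(1).$$

Here $|\tau_kw_k|\le\gamma|1-2q_k|<\gamma$, so $\alpha\to2\tau_k(u_k)_l/(\gamma-\tau_kw_k)$. Group $k$ contributes $T\alpha(u_k)_{l'}+o(n)$ to the second trace in (3.3). The first trace gives the Whittle term. ∎

**Proof of Corollary 4.2.** By discreteness, it suffices to replace $\hat\eta$ by a deterministic $\eta'=\eta+O(n^{-1})$. Then $E=\Omega(\eta')^{-1}-\Omega(\eta)^{-1}$ has $\|E\|=O(n^{-1})$ and $\|E\|_F=O(1)$. The two joint laws of $(x,Y)$ are therefore mutually contiguous. In particular, the pilot computed with $\eta'$ remains root-$n$ consistent.

Up to a function of $Y$, the logarithm of the ratio of the two joint densities is

$$\langle AF^\top,EU\rangle+\tfrac12\langle AF^\top,E(AF^\top)\rangle.$$

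By the Gaussian Poincaré inequality, this has variance $O(n^{-1})$. It is thus a constant plus $o_P(1)$ under both laws. Consequently the two posteriors differ by $o_P(1)$ in total variation.

Applying Proposition A.3 to both posteriors shows that their centerings $\Delta_n$ differ by $o_P(1)$ and their matrices $\mathcal I_n$ by $o(1)$. The expansion of $\hat\theta$ in the proof of Theorem 3.2 is therefore unchanged. ∎

### C. Technical lemmas

Lemmas C.1–C.3 use only Condition 2.1. Lemmas C.4 and C.5 also use Condition 2.2, and Lemma C.6 uses Conditions 2.1–2.3.

**Lemma C.1.**

(a) *We have $\|\sum_\nu t_\nu B_\nu\|_F\le Cn^{-1/2}\|t\|$ and $\|S\|_F\le C\|x\|^2/n$. The Hilbert–Schmidt norm of $\Psi$ is at most $C$, and*
$$\|\Psi(M)\|\le Cn^{-1}\|M\|_*\le Cn^{-1/2}\|M\|_F\le C\|M\|.$$

(b) *For bounded deterministic $X\in\mathfrak A$, the variables $\|SXx-\Psi(X)x\|$, $\|r\|$ and $r^\top Xx-\langle\Psi(X),\xi\rangle$ are bounded in every $L^k$.*

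(c) *For a deterministic unit vector $e$ and a deterministic matrix $M$,*
$$\mathbb E\|Se\|^2+\mathbb E(e^\top r)^2\le C/n,\qquad \mathbb E\langle M,S\rangle^2\le Cn^{-2}\|M\|_F^2.$$

*Proof.* (a) The first bound follows from the definition of $\mathsf B$. It says that the Gram matrix $(\langle B_\nu,B_{\nu'}\rangle)$ has norm at most $C/n$. Equivalently, $\sum_\nu\langle B_\nu,M\rangle^2\le C\|M\|_F^2/n$. This gives the bound on $S$. By the Cauchy–Schwarz inequality, it also gives $\|\Psi(uw^\top)\|\le C\|u\|\|w\|/n$, and hence the displayed bounds. The squared Hilbert–Schmidt norm of $\Psi$ is $\sum_{\nu,\nu'}\langle B_\nu,B_{\nu'}\rangle^2\le pT\cdot Cn^{-2}$.

(b) Block multiplication gives $Su=\Psi\{\mathcal D(ux^\top)\}x$ for every $u$. Hence $SXx-\Psi(X)x=\Psi(X\xi)x$.

The block of $\Psi(X\xi)$ that multiplies $a$ depends only on $f$, and conversely. Moreover $\mathbb E\langle M,\xi\rangle^2\le2\|M\|_F^2$. Therefore

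$$\mathbb E\|\Psi(X\xi)x\|^2=\mathbb E\|\Psi(X\xi)\|_F^2\le2\|X\|^2\|\Psi\|_{\rm HS}^2.$$

The case $X=I$ bounds $r$. The same conditioning bounds the second moment of $x^\top\Psi(\xi)Xx-\operatorname{tr}\{\Psi(\xi)X\}$. Gaussian hypercontractivity gives all higher moments.

(c) The variables $\frac12x^\top B_\nu x$ are centered, with covariances $\frac12\langle B_\nu,B_{\nu'}\rangle$. This gives both bounds for $S$. With $e_i$ the standard basis of $\mathbb R^N$, conditioning as in (b) yields

$$\mathbb E(e^\top r)^2\le C\sum_i\|\Psi(e_ie^\top)\|_F^2=C\sum_{\nu,\nu'}\langle B_\nu,B_{\nu'}\rangle\,e^\top B_\nu B_{\nu'}e\le\frac Cn\,e^\top\Psi(I)e.$$

This proves (c). ∎

**Lemma C.2 (Integration by parts).** *Let $\Gamma$ and $w$ be bounded functions of $Y$. For $\phi=\Gamma x+w$, put $\mathsf d(\phi)=\phi^\top(Lx+r)-\operatorname{tr}\Gamma$. If $\psi(x,Y)$ is smooth in $x$ and, with its gradient, has polynomial growth, then*

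$$\mathbb E\{\mathsf d(\phi)\psi\mid Y\}=\mathbb E(\phi^\top\nabla_x\psi\mid Y).\tag{C.1}$$

*Moreover,*

$$\|\mathsf d(\Gamma x)\|_{L^2}+\|x^\top L\Gamma x-\operatorname{tr}\Gamma\|_{L^2}\le C\sqrt n.\tag{C.2}$$

*Proof.* The posterior density is proportional to $e^{-\mathcal V}$, where

$$\mathcal V(x)=\tfrac12\|x\|^2+\tfrac12\sum_\nu\big(y_\nu-\tfrac12x^\top B_\nu x\big)^2.$$

Since $Sx=\Psi(I)x+r$, we have $\nabla\mathcal V=Lx+r$. Integration by parts gives (C.1).

Applying (C.1) twice,

$$\mathbb E\,\mathsf d(\Gamma x)^2=\mathbb E\{x^\top\Gamma^\top(\nabla^2\mathcal V)\Gamma x+\operatorname{tr}\Gamma^2\},\qquad \nabla^2\mathcal V=I-W+\Psi(xx^\top).$$

By Lemma C.1(a) and a net argument, $\|W\|$ and $\|\Psi(xx^\top)\|$ have bounded moments of all orders. This bounds the first term in (C.2). The bound on $r$ then gives the second. ∎

**Lemma C.3 (Finite-rank approximation).** *Fix $\delta\in(0,1)$. Let $(\varrho_i,O_i)$ be orthonormal eigenpairs of $\Psi$ for all eigenvalues with $|\varrho_i|>\delta$. Their number is at most $C\delta^{-2}$, and $\|O_i\|\le C\delta^{-1}n^{-1/2}$. With $S_\delta=\sum_i\varrho_i(O_ix)(O_ix)^\top$,*

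$$\mathbb E\|S-S_\delta\|^4\le C\delta^2+o(1),$$

*where $C$ is free of $\delta$. In particular, $\|S\|\le\rho+o_P(1)$.*

*Proof.* The first two claims follow from Lemma C.1(a). They imply that the Gram matrix of the vectors $O_ix$ is $I+o_P(1)$. So the last claim follows from the moment bound, which we now prove.

The upper right block of $S$ has entries $\sum_{k,s}\Lambda_{itks}a_kf_s$, where $\Lambda_{itks}=\sum_\nu(b_\nu)_{it}(b_\nu)_{ks}$. For independent standard normal $g_k$ and the Schatten 4-norm, the noncommutative Khintchine inequality states that

$$\mathbb E\Big\|\sum_kg_kM_k\Big\|_{S_4}^4\le C\big\{\|[M_1,M_2,\dots]\|_{S_4}^4+\|[M_1^\top,M_2^\top,\dots]\|_{S_4}^4\big\}.$$

Apply it in $a$ and then in $f$, as in Haagerup and Pisier [13]. For any tensor $\Lambda$, the fourth moment of the spectral norm of the associated block is then at most $C\|\Lambda\|_F^2\,\varsigma^2$. Here $\varsigma$ is the largest spectral norm among the four matricizations

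$$[ik\,|\,ts],\qquad[is\,|\,tk],\qquad[i\,|\,tks],\qquad[iks\,|\,t].$$

For our tensor, $\|\Lambda\|_F\le C$, and the last two norms are $O(n^{-1/2})$ by Lemma C.1(a). The first two matricizations represent the maps $M\mapsto\sum_\nu b_\nu Mb_\nu^\top$ and $M\mapsto\sum_\nu b_\nu Mb_\nu$. The operator $\Psi$ is the direct sum of their self-adjoint dilations.

Subtracting $S_\delta$ therefore amounts to subtracting from $\Lambda$, for each of these two matricizations, the singular terms with singular value above $\delta$. Each such term is a bounded multiple of a product of two matrices of unit Frobenius norm and spectral norm $O(\delta^{-1}n^{-1/2})$. Its other three matricizations consequently have norm $o(1)$. The remaining tensor has Frobenius norm at most $3\|\Lambda\|_F$ and $\varsigma\le\delta+o(1)$. ∎

**Lemma C.4 (The noise resolvent).** *With probability at least $1-e^{-cn}$, the spectrum of $L_0$ lies in $[c,C]$. Let $R=g(L_0)$, where $g$ is smooth, compactly supported and equal to $1/t$ on $[c/2,2C]$.*

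*For symmetric $Z$, the equation $H=G\{Z+\Psi(H)\}G$ has a unique symmetric solution $\mathcal H(Z)$, and $\|\mathcal H(Z)\|\le C\|Z\|$.*

*For bounded deterministic $Z=Z^\top$ and $M$,*

$$\operatorname{tr}\{M(R-G)\}=O_P(1),\qquad \operatorname{tr}[M\{RZR-\mathcal H(Z)\}]=o_P(n).$$

*Uniformly over deterministic unit vectors $u,w$, the variables $u^\top(R-G)w$ and $u^\top\{RZR-\mathcal H(Z)\}w$ tend to zero in $L^2$.*

*Proof.* **The equation for $H$.** The positive map $\mathcal T(M)=G\Psi(M)G$ satisfies $\mathcal T(Q)=QG\preceq(1-\kappa^{-1})Q$. Thus $\|\mathcal T^k(I)\|\le\kappa(1-\kappa^{-1})^k$. It follows that $\mathcal H(Z)=\sum_{k\ge0}\mathcal T^k(GZG)$ is the unique solution and has the stated bound.

**The free model.** Let $l_\nu$ be the creation operators on the full Fock space, and let $\ell=\sum_\nu B_\nu\otimes l_\nu$. Identify $M$ with $M\otimes1$, so that $\ell^*M\ell=\Psi(M)$. Replacing $z_\nu$ by the free semicircular variable $l_\nu+l_\nu^*$ turns $L_0$ into

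$$\mathbf L_0=I+\Psi(I)-\ell-\ell^*=(I-G\ell)^*G^{-1}(I-G\ell).$$

This is a factorization of the kind used by Lehner [16]. We have

$$G(G\ell)^{*k}M(G\ell)^kG=\mathcal T^k(GMG),$$

so $\|(G\ell)^k\|$ decays geometrically. Hence the spectrum of $\mathbf L_0$ lies in a fixed compact subset of $(0,\infty)$.

Since $\ell^*$ annihilates vacuum vectors, $\mathbf L_0^{-1}$ acts on them as $\sum_k(G\ell)^kG$, and the terms have different tensor degrees. The vacuum expectations of $\mathbf L_0^{-1}$ and $\mathbf L_0^{-1}Z\mathbf L_0^{-1}$ are therefore $G$ and $\mathcal H(Z)$.

**Comparison with the free model.** We use Theorems 2.1 and 2.8 of [5]. For a self-adjoint Gaussian matrix $B_0+\sum_\nu z_\nu B_\nu$, let $\upsilon^2$ be the norm of the covariance matrix of its entries, and let $\varsigma^2=\|\sum_\nu B_\nu^2\|$. Those theorems give the following.

- With probability at least $1-e^{-t^2}$, the spectrum lies within $C\{(\upsilon\varsigma)^{1/2}(\log N)^{3/4}+\upsilon t\}$ of that of the free model.
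- The expected resolvent at $\zeta\notin\mathbb R$ differs in norm from its free counterpart by at most $\upsilon^2\varsigma^2|\operatorname{Im}\zeta|^{-5}$.

Here $\upsilon^2\le C/n$ and $\varsigma\le C$. The first statement proves the claim about the spectrum.

By the second statement and the Helffer–Sjöstrand formula, $\mathbb Eg(L_0-tZ)$ is within $C/n$ of its free counterpart. Taking $t=0$ gives $\|\mathbb ER-G\|\le C/n$. Now take the difference quotient at $t=n^{-1/2}$. Outside an exponentially unlikely event it equals $RZR+O(t)$, and the analogous identity holds in the free model. Hence $\|\mathbb E(RZR)-\mathcal H(Z)\|\le Cn^{-1/2}$.

**Concentration.** Lipschitz functions of symmetric matrices are Lipschitz in Frobenius norm. By Lemma C.1(a), the maps $z\mapsto R$ and $z\mapsto RZR$ are $Cn^{-1/2}$-Lipschitz into that norm. The Gaussian Poincaré inequality finishes the proof. ∎

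For a random vector $u$ and a bounded deterministic $X\in\mathfrak A$, write $u\rightsquigarrow X$ if $\|u\|=O_P(\sqrt n)$ and

$$\|\Phi(u-Xx)\|=o_P(\sqrt n)$$

for every matrix $\Phi$ that is a function of $x$ and satisfies $\|\Phi\|_F=O_P(1)$. This relation is linear, and it is unaffected by changing $u$ by $o_P(\sqrt n)$.

**Lemma C.5.** *For bounded deterministic $M,Z\in\mathfrak A$ with $Z$ symmetric,*

$$RMx\rightsquigarrow GM,\qquad RZRMx\rightsquigarrow\mathcal H(Z)M.$$

*If $u\rightsquigarrow X$, then for every bounded deterministic matrix $M'$ and vector $e$,*

$$Su=\Psi(X)x+o_P(\sqrt n),\qquad x^\top M'u=\operatorname{tr}(M'X)+o_P(n),$$

$$r^\top u=\langle\Psi(X),\xi\rangle+o_P(\sqrt n),\qquad e^\top u=o_P(\sqrt n).$$

*Proof.* The matrix $R$ is independent of $x$. Conditioning on $x$ and applying Lemma C.4 to each row of $\Phi$ gives the first two claims. For the others, take $\Phi=S$, $n^{-1/2}x^\top M'$, $r^\top$ and $e^\top$ in turn, and use Lemma C.1. ∎

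**Lemma C.6 (The informative eigenpairs).** *There is $c_0>0$ such that the following event $\mathcal E$ has probability tending to one: the eigenvalues of $L$ in $[-c_0,c_0]$, counted with multiplicity, are exactly $\lambda_1,\dots,\lambda_J$.*

*On $\mathcal E$, let $L^+$ invert $L$ on the range of $I-P$ and vanish on the range of $P$. Off $\mathcal E$, put $L^+=0$. Let $m_j=R\Psi(Q_j)x$. For a bounded deterministic matrix $M$ and vector $e$, the following hold.*

(a) *$\lambda_j=o_P(1)$, $\ s_jv_j=m_j+o_P(\sqrt n)$, and $\mathbb E(|s_j^2-\operatorname{tr}Q_j|\mid Y)=O_P(\sqrt n)$.*

(b) *$\|L^+-R\|_F=O_P(1)$ and $\operatorname{tr}\{M(L^+-G)\}=O_P(1)$.*

(c) *$\|(L^+-R)e\|=o_P(1)$.*

*Proof.* **Existence.** The vector $m_j$ lies in the range of $\Pi_j$, and $m_j\rightsquigarrow Q_j$. By Lemma C.5, w.h.p.

$$Lm_j=\Psi(Q_j)x-Sm_j=o_P(\sqrt n),\qquad x^\top m_j=\operatorname{tr}Q_j+o_P(n).$$

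Thus $\|m_j\|\ge c\sqrt n$ w.h.p., and $\lambda_j=o_P(1)$.

**Isolation.** Fix a small $\delta>0$. Let $\Psi_\delta=\sum_i\varrho_iO_i\langle O_i,\cdot\rangle$, with the eigenpairs of Lemma C.3. With probability at least $1-C\delta-o(1)$, we have $\|S-S_\delta\|\le\delta^{1/4}$. W.h.p. the map $u\mapsto\Psi_\delta(ux^\top)$ has norm at most $C$ from $\mathbb R^N$ to the Frobenius norm. The constants in this step are free of $\delta$ and $c_0$.

Put $\epsilon=c_0+\delta^{1/4}$. Let $u$ be any unit vector with $\|Lu\|\le c_0$, and set $O=\Psi_\delta(ux^\top)$. Since $L_0u=Su+Lu$ and $S_\delta u=Ox$,

$$\|u-ROx\|\le C\epsilon.\tag{C.3}$$

By Lemma C.4, $(O_ix)^\top RO_kx=\langle O_i,GO_k\rangle+o_P(1)$ for the boundedly many pairs $i,k$. Applying the map $u\mapsto\Psi_\delta(ux^\top)$ to (C.3) therefore gives

$$\|\mathcal L(GO)\|_F=\|O-\Psi(GO)\|_F\le C\epsilon.$$

By Condition 2.3, there are $t_j=O(n^{-1/2})$ such that $O'=O-\sum_jt_j\Psi(Q_j)$ has $\|O'\|_F\le C\epsilon$.

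The matrix $O'$ is a combination, with bounded coefficients, of boundedly many deterministic matrices of norm $O(\delta^{-1}n^{-1/2})$. Hence $\|O'x\|^2=\|O'\|_F^2+o_P(1)$, uniformly in $u$. By (C.3), $u$ is within $C\epsilon$ of the span of $m_1,\dots,m_J$.

Choose $c_0$ so that $Cc_0<1/2$. For small $\delta$, no such $u$ can be orthogonal to that span. So $L$ has at most $J$ eigenvalues in $[-c_0,c_0]$. Since $\delta$ is arbitrary, $\mathbb P(\mathcal E)\to1$.

**Parts (b) and (c).** From $L^+(L_0-S)=I-P$ we obtain, w.h.p.,

$$L^+-R=-PR+L^+SR=-PR+RSR-RPSR+RSL^+SR.\tag{C.4}$$

The second form follows by inserting the transpose of the first. The Frobenius bound is immediate.

In the second form, every term except $RSR$ has nuclear norm $O_P(1)$. Also $\operatorname{tr}(MRSR)=O_P(n^{-1/2})$, by Lemma C.1(c) applied conditionally on $W$. With Lemma C.4, this proves (b).

Next, $SRe=S(R-G)e+SGe=o_P(1)$ by Lemmas C.4 and C.1(c). On $\mathcal E$,

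$$m_j=(v_j^\top m_j)v_j+L^+Lm_j=(v_j^\top m_j)v_j+o_P(\sqrt n).\tag{C.5}$$

Lemma C.5 with $Z=I$ gives $e^\top Rm_j=o_P(\sqrt n)$, and hence $PRe=o_P(1)$. The first form of (C.4) now proves (c).

**Part (a).** Apply (C.2) to $\Pi_jL^+$. On $\mathcal E$ it gives

$$\|\Pi_jx\|^2-s_j^2=\operatorname{tr}(\Pi_jL^+)+e_n,\qquad \|e_n\|_{L^2}\le C\sqrt n.$$

Together with (b) and $I-G=Q$, this proves the bound on $s_j^2$. Finally, multiplying (C.5) by $x^\top$ gives $s_j\,v_j^\top m_j=\operatorname{tr}Q_j+o_P(n)$. Therefore $v_j^\top m_j=s_j+o_P(\sqrt n)$, which completes the proof. ∎
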